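# Reliable conformal novelty detection at every rank, without monotonicity

Claude

*Autonomous unpublished manuscript*

## Abstract

Controlling the boundary false discovery rate (bFDR) protects the last item in a list of declared novelties. It also protects the other items when the likelihood ratio of the scores is monotone, but a learned score need not have this property. We show that every rank can be protected without it. Our criterion, the rank-wise FDR, is the largest probability of pointing at a null with a rule that chooses a rank after seeing the length of the list. It bounds both the FDR and the bFDR, and it can be arbitrarily close to one for the conformal support line procedure. We construct a deterministic procedure that controls it in finite samples, assuming only exchangeable null scores and no ties.

We then determine the cost of this guarantee. Consider a two-groups model whose local FDR is smooth, crosses the target level once with nonzero slope, vanishes polynomially at the highest scores and equals one at the lowest. If the calibration size is a large enough multiple of the test size $m$, the suitably tuned procedure has regret $O(m^{-1/2}\log m)$ relative to the local FDR oracle. No procedure that thresholds the scores and has the same distribution-free guarantee improves the order of this regret or of this calibration size.

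## 1 Motivation and contributions

A novelty detector returns a ranked list, and a user acts on its items one at a time. The Benjamini–Hochberg (1995) procedure applied to conformal $p$-values controls the false discovery rate (FDR) of this list (Bates et al., 2023; Marandon et al., 2024). The FDR is an average, so strong discoveries can hide unreliable ones.

Soloff, Xiang and Fithian (2024) addressed this with the support line procedure. It controls the probability that the last discovery is false, now called the bFDR (Xiang, Soloff and Fithian, 2025). Gao, Roquain and Xiang (2026) showed that this control fails for conformal $p$-values and restored it with a corrected procedure, SLC.

The reason to care about the last discovery is that it should be the least reliable one. Gao et al. prove this when each novelty has a monotone likelihood ratio with respect to the null. They note that learned scores may violate this condition, and they ask how the guarantee then degrades.

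Later work extends boundary control to knockoffs (Soloff, 2026), symmetric nulls (Xiang and Weinstein, 2026), compound $p$-values (Zhu, Barber and Ignatiadis, 2026) and arbitrary dependence (Zhang et al., 2026). These guarantees concern the last discovery, or the event that the last few are all false. To our knowledge, the only known way to protect every rank of a score-ordered list without a shape constraint is to control the family-wise error rate (FWER).

This paper gives a guarantee for every rank that needs no shape constraint and is compatible with asymptotically optimal power. The reason this is possible is that ranks fluctuate. If about $\lambda$ null test points lie above the $k$-th largest test score, that score moves by about $\sqrt\lambda$ ranks from one sample to the next. A cluster of nulls much narrower than this is rarely hit, and a wider one shows up in the calibration sample. Our contributions are the following.

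(i) *A criterion for the whole list.* We define the rank-wise FDR (rFDR), which equals the bFDR under monotonicity (Section 2). Without monotonicity, the second-to-last discovery of SLC can be null with probability arbitrarily close to one (Section 3.1).

(ii) *Finite-sample control without monotonicity.* A deterministic procedure, PV, has rFDR at most $\alpha$ whenever the null scores are exchangeable and there are no ties (Theorem 1). It needs no knowledge of the null proportion.

(iii) *Oracle power.* Under the regularity conditions of Assumption 2, which allow a non-monotone local FDR, PV has regret $O(m^{-1/2}\log m)$. This requires a calibration size $n\ge Km$ and a suitable tuning constant, both depending on the model (Theorem 2).

(iv) *Matching lower bounds.* In the same models, every thresholding procedure with distribution-free rFDR control has regret at least of order $m^{-1/2}\log m$. It also needs $n$ at least of order $m/\alpha$ for its regret to vanish (Section 4). We further give a lower bound on the cost of tolerating violations of monotonicity of a given size.

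**Table 1.** Guarantees under exchangeability alone. SLC+ is the subsampled procedure of Gao et al. (2026).

| Procedure | FDR | bFDR | Every rank | Deterministic |
|---|---|---|---|---|
| Conformal BH | yes | no | no | yes |
| SLC | shown under monotonicity | yes | no | yes |
| SLC+ | shown under monotonicity | yes | no | no |
| **PV** | **yes** | **yes** | **yes** | **yes** |

## 2 Setting

We observe calibration scores $S_1,\dots,S_n$ and test scores $S_{n+1},\dots,S_{n+m}$, with large scores suggesting novelty. Let $N=n+m$ and $[m]=\{1,\dots,m\}$. We set $H_i=0$ if test point $i$ is null and $H_i=1$ if it is a novelty. There are $m_0$ nulls and $m_1=m-m_0$ novelties. As in Gao et al. (2026), we assume the following.

**Assumption 1.** Given the novelty scores, the calibration scores and the null test scores are exchangeable. The $N$ scores are almost surely distinct.

Let $\sigma(k)$ be the index of the $k$-th largest test score, with $H_{\sigma(0)}:=1$. Let $C_k$ be the number of calibration scores above it, with $C_0=0$. Its conformal $p$-value is $(C_k+1)/(n+1)$.

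A *top-$\hat k$ procedure* reports the list $R=(\sigma(1),\dots,\sigma(\hat k))$. Here $\hat k\in\{0,\dots,m\}$ is a function of the two unordered samples and, possibly, of an independent random seed. Its bFDR is $\mathbb P(H_{\sigma(\hat k)}=0)$.

**Definition 1.** The rank-wise FDR of a top-$\hat k$ procedure is

$$
\mathrm{rFDR}(R)=\mathbb E\Big[\max_{0\le k\le \hat k}\mathbb P\big(H_{\sigma(k)}=0\mid \hat k\big)\Big]=\max_J\ \mathbb P\big(H_{\sigma(J(\hat k))}=0\big),
$$

where $J$ ranges over the maps from $\{0,\dots,m\}$ to itself with $J(j)\le j$.

One can think of a critic who knows the data distribution, sees how long the list is, and points at one of its ranks. The rFDR is the probability that the best such critic finds a null. Thus $\mathrm{rFDR}\le\alpha$ implies that:

- the bFDR and the FDR are at most $\alpha$;
- for each $k$, the probability of making a false $k$-th discovery is at most $\alpha$;
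- the same holds for the $k$-th discovery counted from the end, and for any quantile of the list.

When the pairs $(H_i,S_{n+i})$ are i.i.d., the rFDR is the expected largest posterior null probability among the discoveries, given the reported list.

Under their monotonicity assumption, Gao et al. (2026, Section 5) show that $\mathbb P(H_{\sigma(k)}=0\mid\mathcal D)$ is nondecreasing in $k$. Here $\mathcal D$ consists of the calibration scores and the ordered test scores. In that case the rFDR equals the bFDR.

One might want to condition on $\mathcal D$ in Definition 1 as well. Without a shape constraint, this leads back to the FWER, in line with known limits on distribution-free conditional inference (Barber, 2020).

**Proposition 1.** *For any top-$\hat k$ procedure, the quantity $\mathbb E[\max_{k\le\hat k}\mathbb P(H_{\sigma(k)}=0\mid\mathcal D,\hat k)]$ and the FWER have the same supremum over the distributions satisfying Assumption 1.*

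The proof is in Section A.1.

## 3 Main results

### 3.1 Boundary control does not extend by one rank

The SLC procedure takes $\hat k$ to be the largest minimizer of

$$
k\mapsto p_{\sigma(k)}-k\Big(\frac\alpha m-\frac1{n+1}\Big)_+,\qquad p_{\sigma(0)}=0 .
$$

Its bFDR is at most $\alpha m_0/m$ under Assumption 1. The neighbouring rank has no such protection.

**Proposition 2.** *For every $\alpha,\varepsilon\in(0,1)$, there are $n$, $m$ and a distribution satisfying Assumption 1 under which SLC has*

$$
\mathbb P\big(\hat k\ge2,\ H_{\sigma(\hat k-1)}=0\big)\ge1-\varepsilon .
$$

The proof is in Section A.2.

### 3.2 The propose-and-verify procedure

Sort all $N$ scores in decreasing order and call their places the *positions* $1,\dots,N$. Fix a margin $\beta\in(0,1/3)$ and let $h=2\lceil\beta N/2\rceil$. Starting from the lowest scores, form the blocks

$$
\{N-bh+1,\dots,N-(b-1)h\},\qquad b=1,\dots,\lfloor N/h\rfloor .
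$$

Let $N_b^{\rm cal}$ and $N_b^{\rm test}$ be the numbers of calibration and test points at the *odd* positions of block $b$.

**Definition 2.** The propose-and-verify (PV) procedure at level $\alpha$ has three steps.

1. *Estimate.* Set $\hat\rho=(1+N_1^{\rm test})/N_1^{\rm cal}$.

2. *Propose.* Let $\hat b$ be the smallest $b\ge2$ with $\hat\rho N_b^{\rm cal}\le(1-3\beta)\alpha N_b^{\rm test}$. Set
$$
t=N-\hat bh,\qquad u=n-\sum_{b\le\hat b}N_b^{\rm cal},\qquad \tilde k=m-2\sum_{b\le\hat b}N_b^{\rm test}-\lceil\beta m\rceil .
$$

3. *Verify.* Set
$$
\zeta=1-\frac{t+1}{u+2},\qquad\theta=\frac{(1-\beta)\alpha}{\hat\rho},\qquad\kappa=\frac{\alpha\beta\zeta}{4\sqrt{\hat\rho}} .
$$
Check that $u+1\ge2m$, $\zeta>0$ and $\tilde k\ge1$. Check that at least $\tilde k+1$ test points occupy the first $t$ positions. Finally, check that
$$
C_{k+1}+1-C_j-\theta(k-j)\le\kappa\sqrt{C_{k+1}+2}\qquad\text{for all }0\le j<k\le\tilde k. \tag{1}
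$$

If all checks pass, set $\hat k=\tilde k$. If one fails, if $N_1^{\rm cal}=0$, or if $\hat b$ does not exist, set $\hat k=0$.

After sorting, PV runs in linear time, because (1) only requires the running minimum of $C_j-\theta j$.

Step 1 is a Storey-type estimate of $m_0/n$ (Storey, 2002). Step 2 looks for the place where the local FDR falls slightly below $\alpha$. It leaves the labels of the first $t$ positions unseen, following the masking idea of Lei and Fithian (2018).

In Step 3, $C_k-\theta k$ is essentially the support line objective at level $(1-\beta)\alpha$. Condition (1) is a CUSUM check (Page, 1954) that limits how far this objective rises above its running minimum. The tolerance grows like the square root of the estimated number of false discoveries, which is the scale on which ranks fluctuate.

**Theorem 1.** *Under Assumption 1, for all $n,m\ge1$, $\alpha\in(0,1)$ and $\beta\in(0,1/3)$,*

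$$
\mathrm{rFDR}(\mathrm{PV})\le\alpha .
$$

*In particular, PV controls the FDR and the bFDR at level $\alpha$.*

The proof is in Section A.3 and rests on Lemma B.1. A leave-one-out argument first bounds the null probability at rank $k$ by an expected spacing between consecutive test points. This spacing is at most $\theta$ plus the increment of a capped CUSUM statistic. Moving one null test point from the bottom of the list to the top shifts the intervening ranks by one and changes the distribution only slightly. The expected increment is therefore small.

### 3.3 Power

To measure power we use the two-groups model (Efron et al., 2001). The calibration scores are i.i.d. with continuous distribution function $F_0$. Independently, the pairs $(H_i,S_{n+i})$ are i.i.d. with $\mathbb P(H_i=0)=\pi_0\in(0,1)$, and null scores have distribution $F_0$.

We assume that $U_i=1-F_0(S_{n+i})$ has a density $f\ge\pi_0$, with distribution function $F$. The local FDR is $\ell=\pi_0/f$. Theorem 1 applies in this model, by conditioning on $(H_i)$ for each map $J$.

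The loss $(|\{i\in R:H_i=0\}|-\alpha|R|)/m$ has smallest expectation for the oracle $R^*=\{i:\ell(U_i)\le\alpha\}$ (Sun and Cai, 2007). The excess risk of $R$ is

$$
\mathrm{Regret}(R)=\frac1m\,\mathbb E\sum_{i\in R\triangle R^*}|\ell(U_i)-\alpha| .
$$

**Assumption 2.**

(a) $f$ is continuously differentiable on $(0,1]$, and $f(1)=\pi_0$.

(b) For some $\tau\in(0,1)$, we have $\ell<\alpha$ on $(0,\tau)$, $\ell>\alpha$ on $(\tau,1]$, and $\ell'(\tau)>0$.

(c) For some $a>0$, $\liminf_{s\downarrow0}s^af(s)>0$.

Part (a) makes $\pi_0$ identifiable. Part (b) says that the oracle is a threshold rule, and it does not require $\ell$ to be monotone. Part (c) is used for the first few ranks, which fluctuate very little. The density $f(s)=\pi_0+(1-\pi_0)(s^{-1/2}-1)$ satisfies all three conditions.

**Theorem 2.** *Under Assumption 2 there is a constant $K=K(f,\alpha)$ with the following property. If $m\to\infty$, $n\ge Km$, $\beta\to0$ and $\beta\ge Km^{-1/4}\sqrt{\log m}$, then*

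$$
\mathrm{Regret}(\mathrm{PV})=O(\beta^2).
$$

The proof is in Section A.4. The smallest permitted $\beta$ gives regret $O(m^{-1/2}\log m)$. The choice $\beta=m^{-1/4}\log m$ does not depend on the model and costs one more logarithmic factor. Unlike SLC, the procedure loses no fixed part of its level when $n/m$ stays bounded.

## 4 The price of dropping monotonicity

### 4.1 Regret

Suppose that $\ell$ is increasing and that $F_0$ and $\pi_0$ are known. The support line procedure at level $\alpha/\pi_0$ then has rFDR at most $\alpha$. Under smoothness conditions, its regret is of order $m^{-2/3}$ (Soloff et al., 2024). This rate is lost once the guarantee must also cover nearby non-monotone models.

**Theorem 3.** *Under Assumption 2 there is $c=c(f,\alpha)>0$ such that the following holds for all large $m$, all $n$, and all $\delta$ with*

$$
m^{-1/3}\le\delta\le\tfrac17m^{-1/4}\sqrt{\log m}.
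$$

*Suppose that a top-$\hat k$ procedure has $\mathrm{rFDR}\le\alpha$ in every two-groups model that has the same $F_0$ and $\pi_0$ and whose local FDR is uniformly within $\delta$ of $\ell$. Then its regret under $f$ is at least $c\delta^2$.*

The proof is in Section A.5. The procedure may be randomized and may know $F_0$, $\pi_0$ and $f$.

When $\ell$ is increasing, Theorems 2 and 3 describe the degradation that Gao et al. asked about. Tolerating violations of monotonicity of size $\delta$ costs regret at least of order $\delta^2$, for $\delta$ in the stated range. The cost stops growing at $\delta\asymp m^{-1/4}\sqrt{\log m}$, where PV already tolerates violations of every size.

### 4.2 Calibration size

Gao et al. showed that subsampling relaxes the requirement $n+1>m/\alpha$ for bFDR control. For the whole list, a requirement of this order is unavoidable, even with randomization.

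**Proposition 3.** *Suppose that a top-$\hat k$ procedure has $\mathrm{rFDR}\le\alpha$ for all distributions satisfying Assumption 1. Then, under any such distribution,*

$$
\mathbb P\big(\hat k\ge1\text{ and the largest of the }N\text{ scores is a novelty}\big)\le\alpha\Big(1+\frac n{m_0+1}\Big).
$$

**Corollary 1.** *Fix a model satisfying Assumption 2. Consider the top-$\hat k$ procedures with $\mathrm{rFDR}\le\alpha$ for all distributions satisfying Assumption 1.*

*(i) If $n\ge Km$, with $K$ as in Theorem 2, their smallest regret is of exact order $m^{-1/2}\log m$.*

*(ii) Their regret can tend to zero only if $\liminf n/m\ge\pi_0(1-\alpha)/\alpha$.*

Both results are proved in Section A.6.

## 5 Conclusion and discussion

Exchangeability alone allows a finite-sample guarantee for every rank of a list of novelties. In the models of Assumption 2, this guarantee is compatible with approaching the local FDR oracle. It requires a calibration sample proportional to the test sample, and the optimal regret is of order $m^{-1/2}\log m$.

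The results have limits. The guarantee is conditional on the length of the list and not on the scores, and Proposition 1 explains why. PV is always valid, but it reports nothing when verification fails. This can happen if the local FDR crosses $\alpha$ several times. Its power is proved only under Assumption 2, which excludes Gaussian location alternatives, for example. Our constants are not optimized, we report no experiments, and we expect PV to be conservative in small samples.

Two questions remain open. One is the sharp constant in Corollary 1(i). The other is whether a procedure with the same guarantee can stop at the first of several crossings without losing in rate.

## A Proofs

Let $\mathcal C$ consist of the novelty scores and the unordered set of the other $n+m_0$ scores. It determines the set $B\subset[N]$ of positions occupied by calibration or null test points. Under Assumption 1 and given $\mathcal C$, the set $A$ of calibration positions is a uniformly random $n$-subset of $B$. Each of these conditional distributions again satisfies Assumption 1.

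We also use the Dvoretzky–Kiefer–Wolfowitz (DKW) inequality (Massart, 1990). The empirical distribution function of $m$ i.i.d. points deviates from its mean by more than $x$ in supremum norm with probability at most $2e^{-2mx^2}$.

### A.1 Proof of Proposition 1

The first quantity is always at most the FWER. Under a distribution conditioned on $\mathcal C$, the variable $H_{\sigma(k)}$ is a function of the $k$-th largest test score, so the two quantities are equal. The FWER of any distribution is an average of the FWERs of its conditional distributions. Hence the suprema agree. ∎

### A.2 Proof of Proposition 2

Take $n+1=\lceil2m/\alpha\rceil-1$. Then $\alpha(n+1)/m=2-\eta$ with $0<\eta\le\alpha/m$. Fix $N$ distinct scores and place the novelties at positions $2,4,\dots,2m_1$. Assign the other scores uniformly at random to the calibration and null test indices.

SLC maximizes $g(k)=(1-\eta)k-C_k-1$ over $k\ge1$, with $g(0)=0$. Suppose that the $k$-th test point is at position $x$ and that $V$ of the first $k$ test points are null. Then $C_k=x-k$ and $k=V+\min(\lfloor x/2\rfloor,m_1)$. Therefore

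$$
g(k)=2V-1-\eta k-\big(x-2\min(\lfloor x/2\rfloor,m_1)\big).
$$

The last bracket equals $0$ at a novelty, $1$ at a null with $x<2m_1$, and $x-2m_1$ when $x>2m_1$. Also $0<\eta k<1$.

Consider the event that $[2m_1]$ contains $V^*\ge1$ null test points and that the next $2m_0$ positions contain none. At the novelty directly after the last of these nulls, $g>2V^*-2\ge0$. Later novelties have smaller values because $\eta>0$. All earlier test points have $g\le2V^*-2$, and all later nulls have $g<0$.

So this novelty is the last discovery, and the discovery before it is null. For fixed $m_0$, the probability of the event tends to $1-(1-\alpha/2)^{m_0}$ as $m\to\infty$. It remains to take $m_0$ large. ∎

### A.3 Proof of Theorem 1

Condition on $\mathcal C$ and fix a map $J$. We may assume that there are at least two blocks.

Let $\mathcal F_b$ be generated by the labels (calibration or test) at the odd positions of blocks $1,\dots,b$. Call these positions *inspected*. Let $u_b$ and $v_b$ be the numbers of uninspected calibration and null test points, and let $\rho_b=v_b/(u_b+1)$.

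If the search in Step 2 fails, set $\hat b$ equal to the last block. Then $\hat b$ is a bounded stopping time. Write $\rho=\rho_{\hat b}$. Since $1/\hat\rho$ is $\mathcal F_1$-measurable, Lemma B.2 and optional stopping give

$$
\mathbb E[\rho/\hat\rho]\le\mathbb E[\rho_1/\hat\rho]\le1, \tag{2}
$$

where $1/\hat\rho=0$ if $N_1^{\rm cal}=0$.

Now condition on $\mathcal F_{\hat b}$. This fixes $t,u,\tilde k,\zeta,\theta,\kappa$ and $v=v_{\hat b}$. The uninspected calibration positions form a uniform $u$-subset of the $u+v$ uninspected elements of $B$. None of the first $t$ positions has been inspected.

The conditional probability of $\{H_{\sigma(J(\hat k))}=0\}$ is zero unless Steps 1 and 2 succeed, $u+1\ge2m$, $\zeta>0$, $\tilde k\ge1$ and $k:=J(\tilde k)\ge1$. Assume these conditions, which imply $\rho\le1/2$.

Apply Lemma B.1 with $\Omega_0=B\cap[t]$, taking for $\Omega_1$ a relabelled copy of the other uninspected elements of $B$. On the event $\{H_{\sigma(J(\hat k))}=0\}$, verification has passed. The first $k+1$ test points then lie in $[t]$, so $C_0,\dots,C_{k+1}$ agree with the quantities in the lemma. By (1), the event $E_k$ of the lemma occurs. Hence

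$$
\mathbb P\big(H_{\sigma(J(\hat k))}=0\mid\mathcal F_{\hat b}\big)\le\rho\theta+\frac{4\kappa\sqrt\rho}\zeta=\alpha\Big((1-\beta)\frac\rho{\hat\rho}+\beta\sqrt{\frac\rho{\hat\rho}}\Big).
$$

By (2) and Jensen's inequality, the right side has expectation at most $\alpha$. Averaging over $\mathcal C$ and maximizing over $J$ completes the proof. ∎

### A.4 Proof of Theorem 2

Call $1-F_0(S)$ the *value* of a point with score $S$. Values increase with position. The letter $c$ denotes positive constants. These, and the constants in $O(\cdot)$, depend only on $(f,\alpha)$. We take $K$ large and then $m$ large. Put $\epsilon=\sqrt{(\log m)/m}$, so that $\epsilon=o(\beta^2)$.

**Step 1: deterministic quantities.** Let $\Psi(s)=(ns+mF(s))/N$. Its derivative is at least $1/2$ and is bounded on $[\tau/2,1]$. Put $s_b=\Psi^{-1}(1-bh/N)$, and let $\bar f_b$ be the average of $f$ over $I_b=[s_b,s_{b-1}]$. The intervals $I_b\subset[\tau/2,1]$ have length of exact order $\beta$.

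By Assumption 2(a), $\pi_0\le\bar f_1\le\pi_0+O(\beta)$. Hence $\bar\ell:=\bar f_1/f$ satisfies $\ell\le\bar\ell\le(1+O(\beta))\ell$.

By Assumption 2(b)–(c), $\ell$ is bounded away from $\alpha$ on $(0,\tau']$ for each $\tau'<\tau$, and $\ell'>0$ near $\tau$. There is therefore a point $s^\circ<\tau$, with $\tau-s^\circ=O(\beta)$, such that

$$
\bar\ell(s^\circ)=(1-2.25\beta)\alpha,\qquad\bar\ell\le\bar\ell(s^\circ)\ \text{ on }(0,s^\circ].
$$

Set $\theta_0=(1-1.1\beta)\alpha n/(m\bar f_1)$. It is of exact order $n/m$, so $\theta_0\ge cK$. For some constant $c_0\in(0,1]$,

$$
\theta_0\,\frac{mf(s)}n\ \ge\ \begin{cases}1+\beta,&s\le s^\circ,\\ 1+c_0,&s\le\tau/2,\\ c\,m^{a/3},&s\le m^{-1/3}.\end{cases} \tag{3}
$$

**Step 2: a good event.** For an interval $I$ of positions, let $\Delta(I)$ be its number of calibration points minus $\theta_0$ times its number of test points. We claim that the following hold together with probability $1-O(m^{-3/2})$.

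- (E1) The empirical distribution functions of the test values and of the calibration values are uniformly within $O(\epsilon)$ of $F$ and of the identity.

- (E2) Consider any block, or any union of blocks $1,\dots,b$, whose values are all at least $\tau/2$. Its numbers of test points at odd and at even positions differ by $O(m\epsilon)$.

- (E3) Let $I$ start at position $1$ or directly after one of the first $m$ test points. If its values are at most $s^\circ$, then $\Delta(I)\le12\theta_0(\log m)/\beta$. If they are at most $\tau/2$, then $\Delta(I)\le12\theta_0(\log m)/c_0$. If they are at most $m^{-1/3}$ and $I$ contains no test point, then $|I|\le(\theta_0-1)/2$.

The DKW inequality gives (E1).

For (E2) and (E3), consider $N$ i.i.d. points. Each is a test point with probability $m/N$, and then has density $f$; otherwise it is a calibration point with a uniform value. Given that there are exactly $m$ test points, the sorted data have our distribution. This conditioning event has probability at least $c/\sqrt m$. It thus suffices to bound the failure probabilities by $O(m^{-2})$ in the i.i.d. model. There, given the sorted values, the labels are independent, and a point of value $s$ is a test point with odds $mf(s)/n$.

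For (E2), the function $mf/(n+mf)$ has bounded variation on $[\tau/2,1]$, uniformly in $n\ge m$. So the alternating sum of the test indicators has conditional mean $O(1)$ and conditional variance $O(m)$. Bernstein's inequality and a union bound over $O(1/\beta)$ intervals give the claim.

For (E3), suppose the odds are at least $(1+y)/\theta_0$, where $0<y\le1$ and $\theta_0\ge1$. Put $\lambda=y/(4\theta_0)$. Then

$$
e^\lambda-1\le\lambda(1+y/4)\le\lambda(1+y)(1-y/8)\le\frac{1+y}{\theta_0}\big(1-e^{-\lambda\theta_0}\big).
$$

It follows that $e^{\lambda\Delta(I)}$ is a supermartingale as the right end of $I$ advances. Each starting point is a stopping time. By the maximal inequality, $\Delta(I)$ ever exceeds $12\theta_0(\log m)/y$ with probability at most $m^{-3}$. By (3), this applies with $y=\beta$ and with $y=c_0$.

If $\theta_0\ge2$, a run violating the last part of (E3) has probability at most

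$$
(1+cm^{a/3}/\theta_0)^{-\theta_0/4}.
$$

This expression decreases in $\theta_0$, and it is $O(m^{-3})$ once $\theta_0\ge\max(2,36/a)$. A union bound over the $m+1$ starting points proves the claim. From now on we work on this event.

**Step 3: the proposal.** By (E1), the values at the ends of block $b$ are within $O(\epsilon)$ of $s_b$ and $s_{b-1}$. Blocks have even length, so (E2) also applies to calibration counts. Since $\epsilon/\beta=o(\beta)$, uniformly over $b$ with $s_b\ge2\tau/3$,

$$
N_b^{\rm test}=\tfrac12m|I_b|\bar f_b\,(1+o(\beta)),\qquad N_b^{\rm cal}=\tfrac12n|I_b|\,(1+o(\beta)).
$$

Thus $\hat\rho=(m/n)\bar f_1(1+o(\beta))$, which gives $\theta\ge\theta_0$. The stopping condition becomes

$$
(\bar f_1/\bar f_b)(1+o(\beta))\le(1-3\beta)\alpha .
$$

The ratio $\bar f_1/\bar f_b$ lies between the minimum and the maximum of $\bar\ell$ on $I_b$. Moreover, $\bar\ell\le(1-4\beta)\alpha$ on $[\tau/2,\tau-c_1\beta]$ for a large constant $c_1$. So $\hat b$ exists and $s_{\hat b}\ge\tau-O(\beta)$.

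Some $s\in I_{\hat b}$ satisfies $\bar\ell(s)\le(1-2.5\beta)\alpha$. This point is below $\tau$ and within $O(\beta)$ of it, where $\bar\ell$ is increasing with bounded derivative. Hence $s_{\hat b}\le s\le s^\circ-c\beta$. The first $t$ positions therefore all have values at most $s^\circ$.

By (E2), the number of test points in these positions is $m-2\sum_{b\le\hat b}N_b^{\rm test}+O(m\epsilon)$. This is at least $\tilde k+1$. By (E1), we also obtain

$$
\tilde k\ge mF(\tau)-O(\beta m). \tag{4}
$$

Finally, $u=n(1+\tau)/2+o(n)$ and $t\le n\tau+m+o(n)$. For large $K$, this gives $u+1\ge2m$ and $\zeta\ge(1-\tau)/4$. Consequently $\kappa\ge c\beta\sqrt{n/m}$.

**Step 4: the verification.** Let $0\le j<k\le\tilde k$. Let $I$ consist of the positions strictly between the $j$-th and the $(k+1)$-th test points, starting at position $1$ if $j=0$. The left side of (1) is at most $\Delta(I)+1$.

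Let $s\le s^\circ$ be the value of the $(k+1)$-th test point. If $s\ge m^{-1/3}$, then (E1) gives $C_{k+1}\ge ns/2$. The right side of (1) is then at least $c\beta\theta_0\sqrt{ms}$. There are three cases.

- If $s>\tau/2$, the right side is at least $c\beta\theta_0\sqrt m\ge cK^2\theta_0(\log m)/\beta$. By (E3), this exceeds $\Delta(I)+1$ for large $K$.

- If $m^{-1/3}\le s\le\tau/2$, the right side is at least $c\theta_0m^{1/12}$, whereas $\Delta(I)+1\le13\theta_0(\log m)/c_0$.

- If $s<m^{-1/3}$, then (E3) gives $C_{k+1}-C_j\le(k-j+1)(\theta_0-1)/2\le(k-j)(\theta_0-1)$. The left side of (1) is therefore nonpositive.

All checks pass, so $\hat k=\tilde k$ and $R\subset R^*$. By (4) and (E1), the set $R^*\setminus R$ has $O(\beta m)$ elements, each with value within $O(\beta)$ of $\tau$. Each contributes $O(\beta)/m$ to the regret. The total is $O(\beta^2)+O(m^{-3/2})=O(\beta^2)$. ∎

### A.5 Proof of Theorem 3

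We hide a small bump in the local FDR at one of many locations, and use the standard second-moment argument for mixtures (Ingster and Suslina, 2003).

Let $P$ denote the model with density $f$. The variables $Z_i=F(U_i)$ are uniform under $P$. Write $Z_{(1)}<\dots<Z_{(m)}$ for their order statistics, with $Z_{(0)}=0$. Put $z^*=F(\tau)$ and $L=\ell\circ F^{-1}$, with $L(0)=0$. By Assumption 2(b), there is $\Lambda>0$ such that

$$
L(z)\ge\alpha-\Lambda(z^*-z)_+\qquad\text{for all }z\in[0,1].
$$

Set $\gamma=\alpha/(32\Lambda)$ and $T=(z^*-Z_{(\hat k)})_+$.

**Step 1: the alternatives.** Let $w=3/\sqrt m$, so that $w=o(\delta)$. Choose $M=\lfloor\gamma\delta/(4w)\rfloor$ points $z_j\in[z^*-2\gamma\delta,\ z^*-\gamma\delta]$, spaced $4w$ apart. Define

$$
\psi_j=\mathbf 1_{[z_j-w,\ z_j+w)}-\mathbf 1_{[z_j+w,\ z_j+3w)} .
$$

Under $Q_j$, the $Z_i$ have density $1-\delta\psi_j$, while $F_0$ and $\pi_0$ are unchanged. This is a two-groups model for large $m$, because $f(\tau)=\pi_0/\alpha>\pi_0$. Its local FDR, $L_j=L/(1-\delta\psi_j)$, is uniformly within $\alpha\delta/(1-\delta)\le\delta$ of $L$. Moreover,

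$$
L_j\ge\alpha+\frac{\alpha\delta}2\ \text{ on }[z_j-w,z_j+w),\qquad L_j(z)\ge\alpha-\alpha\delta-\Lambda(z^*-z)_+\ \text{ for all }z. \tag{5}
$$

**Step 2: validity forces an early stop.** Let $k_j=\lceil mz_j\rceil$, and use the map $J(\hat k)=\min(\hat k,k_j)$. The rank $J(\hat k)$ depends only on the scores and the seed. So the variable $Y=L_j(Z_{(J(\hat k))})$ satisfies

$$
\mathbb E_{Q_j}Y=Q_j\big(H_{\sigma(J(\hat k))}=0\big)\le\alpha .
$$

Let $\mathcal G_j$ be the event that $|Z_{(k_j)}-z_j|<w$ and $T\le\gamma\delta/2$. On this event $\hat k>k_j$, so $Y\ge\alpha+\alpha\delta/2$. By (5), in all cases

$$
Y-\alpha\ge\frac{\alpha\delta}2-\frac{3\alpha\delta}2\,\mathbf 1_{\mathcal G_j^c}-\Lambda T-\Lambda(z^*-Z_{(k_j)})_+ . \tag{6}
$$

Under $Q_j$, the distribution function of $Z_i$ is within $2w\delta$ of the identity. For large $m$, the DKW inequality therefore gives

$$
Q_j\big(|Z_{(k_j)}-z_j|\ge w\big)\le2e^{-9/2}\le\tfrac1{12},
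$$

$$
\Lambda\,\mathbb E_{Q_j}(z^*-Z_{(k_j)})_+\le2\Lambda\gamma\delta+O(m^{-1/2})\le\frac{\alpha\delta}8 .
$$

Also, $Q_j(T>\gamma\delta/2)\le2\,\mathbb E_{Q_j}T/(\gamma\delta)$. Taking expectations in (6) yields

$$
(3\alpha/\gamma+\Lambda)\,\mathbb E_{Q_j}T\ge\alpha\delta/4. \tag{7}
$$

**Step 3: transfer to $P$.** Let $\bar Q=M^{-1}\sum_jQ_j$. The functions $\psi_j$ have integral zero and disjoint supports. Hence

$$
\mathbb E_P\Big(\frac{d\bar Q}{dP}\Big)^2=1+\frac{(1+4w\delta^2)^m-1}M\le1+\frac{e^{12\sqrt m\,\delta^2}}M .
$$

If $\delta\le m^{-1/4}$, the numerator is at most $e^{12}$. Otherwise $M\ge cm^{1/4}$, and the numerator is at most $m^{12/49}$. The second moment is bounded in both cases. Averaging (7) over $j$ and applying the Cauchy–Schwarz inequality gives $\mathbb E_PT^2\ge c\delta^2$.

**Step 4: regret.** There is $d_0\in(0,z^*)$ such that $\alpha-L(z)\ge c(z^*-z)$ on $[z^*-d_0,z^*]$. Put $d=d_0T\le\min(T,d_0)$. All test points with $Z_i\in(z^*-d,\ z^*-d/2]$ belong to $R^*\setminus R$.

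Let $e_m$ be the uniform distance between the empirical distribution function of the $Z_i$ and the identity. These points contribute at least

$$
c\,\frac d2\Big(\frac d2-2e_m\Big)\ge c\Big(\frac{d^2}8-2e_m^2\Big)
$$

to the regret. Since $\mathbb E_Pe_m^2=O(1/m)=o(\delta^2)$, the theorem follows. ∎

### A.6 Proofs of Proposition 3 and Corollary 1

Condition on a value of $\mathcal C$ for which the largest score is a novelty. Let $p$ be the conditional probability that $\hat k\ge1$.

Define a new distribution by moving this score into the null pool. Assign the $n+m_0+1$ pooled scores uniformly at random to the calibration indices and to $m_0+1$ null test indices. The new distribution satisfies Assumption 1.

With probability $(m_0+1)/(n+m_0+1)$, the largest score goes to the test sample. Given this event, the two unordered samples have the same distribution as before, and the first-ranked test point is null. The choice $J(\hat k)=\min(\hat k,1)$ gives

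$$
p\,\frac{m_0+1}{n+m_0+1}\le\alpha .
$$

Averaging over $\mathcal C$ proves Proposition 3.

Part (i) of Corollary 1 follows from Theorems 1, 2 and 3. For part (ii), pass to a subsequence along which $n/m$ has a finite limit; if there is none, there is nothing to prove.

For any $\eta>0$, Assumption 2(c) shows that $(0,\eta/m)$ contains the value of a novelty with probability tending to one. It contains the value of a null or calibration point with probability $O(\eta)$. So the largest score is a novelty with probability tending to one.

Vanishing regret forces $\mathbb P(\hat k\ge1)\to1$, because an empty list has excess loss converging to $\int_0^\tau(\alpha-\ell)\,dF>0$. Apply Proposition 3 given $(H_i)$ and use $m_0/m\to\pi_0$. This gives $1\le\alpha\big(1+\lim n/(\pi_0m)\big)$, which is the claim. ∎

## B Technical lemmas

**Lemma B.1 (one rank).** *Let $t,u,v$ be nonnegative integers such that*

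$$
\rho=\frac v{u+1}\le\frac12,\qquad\zeta=1-\frac{t+1}{u+2}>0,
$$

*and let $\theta,\kappa\ge0$. Let $\Omega=\Omega_0\cup\Omega_1$ be a set of $u+v$ sites, where $\Omega_0\subset[t]$ and $\Omega_1$ contains no positive integer.*

*For $A\subset\Omega$, call the positive integers in $A$ calibration positions. Call all other positive integers test positions, including those above $t$. Let $x_k$ be the $k$-th test position, and put $C_k=x_k-k$ and $C_0=0$.*

*If $A$ is a uniformly random $u$-subset of $\Omega$, then for every $k\ge1$ the event*

$$
E_k=\Big\{x_k\in\Omega_0,\ \ \max_{0\le j<k}\big[C_{k+1}+1-C_j-\theta(k-j)\big]\le\kappa\sqrt{C_{k+1}+2}\Big\}
$$

*satisfies*

$$
\mathbb P(E_k)\le\rho\theta+\frac{4\kappa\sqrt\rho}{\zeta}.
$$

*Proof.* We may assume $v\ge1$. For any $A\subset\Omega$, define

$$
G_k=C_k-C_{k-1},\qquad W_k=\max_{0\le j\le k}\big[C_k-C_j-\theta(k-j)\big],
$$

$$
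D_k=\kappa\sqrt{C_k+1},\qquad\Phi_k=\min(W_k,D_k).
$$

Then $\Phi_0=0$ and $W_k=(W_{k-1}+G_k-\theta)_+$. Equivalently, $W_k$ is the maximum, over the intervals ending at $x_k$ and the empty interval, of the number of calibration positions minus $\theta$ times the number of test positions.

Write $\mathbb P'$ and $\mathbb E'$ for probability and expectation when $A$ is a uniform $(u+1)$-subset of $\Omega$.

**Step 1: leave one out.** This is the usual conformal exchange of a null test point with a calibration point (Marandon et al., 2024; Gao et al., 2026).

Map each $A\in E_k$ to $A'=A\cup\{x_k(A)\}$. Then $C_j(A')=C_j(A)$ for $j<k$, and $C_k(A')=C_{k+1}(A)+1$. So $W_k(A')\le D_k(A')$.

The added site is one of the $G_k(A')$ calibration positions immediately preceding $x_k(A')$. Hence $A'$ has at most $G_k(A')$ preimages. Since $\binom{u+v}{u+1}/\binom{u+v}u=\rho$,

$$
\mathbb P(E_k)\le\rho\,\mathbb E'\big[G_k\mathbf 1\{W_k\le D_k\}\big]. \tag{8}
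$$

**Step 2: a potential.** For every $A$,

$$
G_k\mathbf 1\{W_k\le D_k\}\le\theta+\Phi_k-\Phi_{k-1}. \tag{9}
$$

Indeed, if $W_k\le D_k$, then $\Phi_k=W_k\ge\Phi_{k-1}+G_k-\theta$. Otherwise, $\Phi_k=D_k\ge D_{k-1}\ge\Phi_{k-1}$.

**Step 3: shifting the ranks.** Let $|A|=u+1$. Write $C=C_k$, and let $V\le v-1$ be the number of test positions in $\Omega_0$ that lie before $x_k$. Define

$$
q=\frac{V(u+1-C)}{(C+1)(v-V)} .
$$

We claim that

$$
\mathbb E'\Phi_{k-1}\ge\mathbb E'[q\,\Phi_k]. \tag{10}
$$

For $k=1$ we have $V=0$, and there is nothing to prove. For $k\ge2$, regard the sites of $\Omega_1$ as coming after all positions. Consider the triples $(A,y,y')$ in which:

- $y$ is one of the $V$ test positions in $\Omega_0$ before $x_k(A)$;
- $y'$ is one of the $u+1-C$ elements of $A$ after $x_k(A)$.

Put $\tilde A=(A\cup\{y\})\setminus\{y'\}$. Then $x_{k-1}(\tilde A)=x_k(A)$ and $C_{k-1}(\tilde A)=C+1$. The interval description of $W$ gives $W_{k-1}(\tilde A)\ge W_k(A)$. Therefore $\Phi_{k-1}(\tilde A)\ge\Phi_k(A)$.

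Conversely, $\tilde A$ determines $C$ and $V$. Given $\tilde A$, the site $y$ is one of the $C+1$ calibration positions before $x_{k-1}(\tilde A)$. The set $\Omega\setminus\tilde A$ has $v-1$ elements, of which $V-1$ lie before $x_{k-1}(\tilde A)$. So there are at most $v-V$ choices for $y'$. It follows that

$$
\sum_Aq(A)\Phi_k(A)=\sum_{(A,y,y')}\frac{\Phi_k(A)}{(C+1)(v-V)}\le\sum_{\tilde A}\Phi_{k-1}(\tilde A),
$$

which proves (10).

Now put $r=v/(u+2)$. Direct calculation gives

$$
1-q=\frac{C+1-V/r}{C+1}\cdot\frac v{v-V}.
$$

When this is positive, $V/v<(C+1)/(u+2)\le1-\zeta$, so $v/(v-V)\le1/\zeta$. Since $0\le\Phi_k\le\kappa\sqrt{C+1}$, inequality (10) yields

$$
\mathbb E'[\Phi_k-\Phi_{k-1}]\le\frac\kappa\zeta\,\mathbb E'\xi,\qquad\xi=\frac{(C+1-V/r)_+}{\sqrt{C+1}} . \tag{11}
$$

**Step 4: bounding $\mathbb E'\xi$.** Since $x_k=k+C$, we have $V=\varphi(C)$ for the deterministic function

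$$
\varphi(i)=|\Omega_0\cap[k+i-1]|-i .
$$

Hence $\xi$ is a function of $C$ alone.

Order $\Omega$ by listing $\Omega_0$ increasingly and then $\Omega_1$. For $1\le i\le u+1$, let $X_i$ be the number of sites outside $A$ that precede the $i$-th element of $A$. If $C\ge i$, then $[k+i-1]$ contains at most $k-1$ test positions, and so at least $i$ calibration positions. Therefore

$$
\{C\ge i\}\subset\{X_i\le\varphi(i)\}. \tag{12}
$$

The variable $X_i$ is beta-binomial with $v-1$ trials and parameters $(i,\ u+2-i)$. Thus

$$
\mathbb E'\frac{X_i}r=i-\frac iv,\qquad\mathrm{Var}'\,\frac{X_i}r=\frac{(v-1)\,i\,(u+2-i)(u+v+1)}{v^2(u+3)}\le i\Big(1+\frac1\rho\Big).
$$

Let $z_0=1+\rho^{-1/2}$. Since $\sqrt i/v\le\rho^{-1/2}$, we have $1+i/v\le z_0\sqrt{i+1}$.

Fix $z>z_0$ with $\mathbb P'(\xi>z)>0$. Let $i$ be the smallest possible value of $C$ for which $\xi>z$. Then $i\ge1$, because $\xi\le1$ when $C=0$. Moreover, $\varphi(i)/r<i+1-z\sqrt{i+1}$. By (12) and Cantelli's inequality,

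$$
\mathbb P'(\xi>z)\le\mathbb P'\Big(\frac{X_i}r<\mathbb E'\frac{X_i}r-(z-z_0)\sqrt{i+1}\Big)\le\Big(1+\frac{(z-z_0)^2}{1+1/\rho}\Big)^{-1}.
$$

Integrating over $z$ and using $\rho\le1/2$,

$$
\sqrt\rho\ \mathbb E'\xi\le\sqrt\rho+1+\frac\pi2\sqrt{1+\rho}\le4 .
$$

Combining this with (8), (9) and (11) proves the lemma. ∎

The next lemma is standard; see Barber and Candès (2015) and Weinstein, Barber and Candès (2017). We include the short proof.

**Lemma B.2.** *In the notation of Section A.3 and given $\mathcal C$, the sequence $(\rho_b)$ is a supermartingale, and*

$$
\mathbb E\Big[\rho_1\,\frac{N_1^{\rm cal}}{1+N_1^{\rm test}}\Big]\le1 .
$$

*Proof.* Inspect the positions one at a time. A position outside $B$ leaves the ratio unchanged. Suppose that $u$ calibration points and $v$ null test points remain, and that the next position is in $B$. The expected new ratio is

$$
\frac v{u+v}\,\mathbf 1\{u\ge1\}+\frac v{u+v}\cdot\frac{v-1}{u+1}\le\frac v{u+1}.
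$$

For the second claim, let $M$ be the number of odd positions of block 1 that belong to $B$. Let $V\le N_1^{\rm test}$ be the number of null test points among them. Then $N_1^{\rm cal}=M-V$, and $V$ has the hypergeometric mass function $p(j)\propto\binom{m_0}j\binom n{M-j}$. Hence

$$
\rho_1\frac{N_1^{\rm cal}}{1+N_1^{\rm test}}\le\frac{m_0-V}{n-M+V+1}\cdot\frac{M-V}{V+1}=\frac{p(V+1)}{p(V)} .
$$

The right side has expectation at most one. ∎
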